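\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\one{\mathbf{1}}
\def\calX{\mathcal{X}}
\def\calF{\mathcal{F}}
\def\calE{\mathcal{E}}
\def\Enc{\mathrm{Enc}}
\def\bfx{\boldsymbol{x}}
\def\bfy{\boldsymbol{y}}
\def\bfz{\boldsymbol{z}}
\def\bfchi{\boldsymbol{\chi}}

\title{Summation of real data under pure shuffle privacy\\ with optimal communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

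\begin{document}
\maketitle

\begin{abstract}
In the shuffle model of federated learning, $n$ users send anonymous messages to a server that estimates the sum of their data. For data in $[0,1]$ and approximate differential privacy, $O(\log n)$ bits per user suffice to match the error of a trusted curator. For pure differential privacy, the best published protocols use $O(\log^3 n\log\log n)$ bits. We close this gap. For every fixed $\epsilon$, we give a pure $\epsilon$-private protocol with mean squared error $(2+o(1))/\epsilon^2$, which is that of the central Laplace mechanism, in which each user sends $O(\log n)$ bits in the worst case. For data in the unit ball of $\R^d$, we obtain the optimal error $O(d^2/\epsilon^2)$ with $O(d\log n)$ bits. When $d\leq n^{1/2-\Omega(1)}$, this many bits are necessary even without privacy. The main ingredient is a way of splitting a group element into very short anonymous shares, so that the probability of every view, however unlikely, depends on little more than the sum of the inputs.
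\end{abstract}

\section{Introduction}

\subsection{Motivation}

How many bits must each user send so that an untrusted server can add up the users' data as accurately as a trusted curator, with pure differential privacy? We study this question when the only trusted component is an anonymous channel.

One reason to ask is that summation is the step through which most distributed learning algorithms see their data. Gradient averages, statistical queries and sufficient statistics are all sums of bounded numbers or vectors. These sums account for the privacy loss of the algorithm and for most of its communication.

A second reason concerns the price of pure privacy. Approximate differential privacy tolerates rare outcomes that reveal everything, and pure privacy does not. For sums of bits, the stronger requirement provably costs an unbounded factor in worst-case communication \cite{GGKMPV}. For sums of real numbers, the published pure protocols are more expensive than the approximate ones by a factor of more than $\log^2 n$. We show that the true factor is a constant.

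\subsection{Shuffle protocols}

We use the one-round shuffle model \cite{Prochlo,CSUZZ,EFMRTT}. All users run the same randomizer, and there is no shared randomness.

\begin{definition}
A shuffle protocol for $n$ users with data in $\calX\subseteq\R^d$ consists of a randomizer and an analyzer. The randomizer maps $x\in\calX$ to a random list of at most $M$ messages from an alphabet of size $k\geq2$, and the users apply it independently. The \emph{view} is the histogram of all the messages sent. The analyzer maps the view to an estimate $\hat s\in\R^d$. The \emph{communication} of the protocol is $M\lceil\log_2k\rceil$ bits, and its \emph{error} is
$$
\sup_{\bfx\in\calX^n}\ \E\,\Big\|\hat s-\sum_{u=1}^n x_u\Big\|_2^2 .
$$
\end{definition}

\begin{definition}
A shuffle protocol is $\epsilon$-private if, whenever $\bfx,\bfx'\in\calX^n$ differ for only one user, every view is at most $e^\epsilon$ times as likely under $\bfx$ as under $\bfx'$.
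\end{definition}

Thus privacy always means pure privacy, and communication is measured in the worst case, as in \cite{GGKMPV}. Our benchmark is the Laplace mechanism \cite{DMNS}, which requires a trusted curator. If $\calX$ has $\ell^1$ diameter $S$, its error is $2dS^2/\epsilon^2$. For the Euclidean unit ball this equals $8d^2/\epsilon^2$, which is optimal up to a constant factor when $\epsilon\leq1$ and $d\leq\epsilon n$ \cite{HT,BST}.

\subsection{The challenge: privacy at every view}

Under approximate privacy, the problem is solved by the split-and-mix scheme of Ishai, Kushilevitz, Ostrovsky and Sahai \cite{IKOS}. Each user adds a little noise to its datum, regards the result as an element of a finite group, and sends uniformly random group elements with that sum. Up to a small error in total variation, the view reveals only the sum over all users. For data in $[0,1]$ and inverse polynomial failure probability, a constant number of messages of $O(\log n)$ bits is enough \cite{BBGN20,GMPV}.

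Ghazi, Golowich, Kumar, Manurangsi, Pagh and Velingker \cite{GGKMPV} gave the first pure protocol whose error does not grow with $n$. For data in $[0,1]$, it uses $O_\epsilon(\log^3n)$ messages of $O(\log\log n)$ bits and has root mean squared error $\widetilde O(\epsilon^{-3/2})$. Cheu and Yan \cite{CY} reduced this to $O(1/\epsilon)$ with polynomially many messages. Ghazi, Kumar and Manurangsi \cite{GKM} obtained $O(1/\epsilon)$ with an expected number $O(\epsilon^{-1}\log^3n)$ of messages, again of $O(\log\log n)$ bits. Their worst-case communication is unbounded.

Split-and-mix does not give pure privacy because of its unlikely views. For instance, if every message is $0$, the server learns that every user split the element $0$. To repair the strategy, we look for three properties.
\begin{enumerate}
\item[($P_1$)] Encoding. An element of a group $\Gamma$ is split into messages of total length $O(\log|\Gamma|+\log n)$, which add up to that element except with probability $n^{-C}$.
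\item[($P_2$)] Security. If two users change their elements without changing the total, the probability of \emph{every} view changes by a factor close to $1$.
\item[($P_3$)] Sparse noise. The total can be made private by noise that only a few users contribute, so that the factors in ($P_2$) do not accumulate.
\end{enumerate}

The difficulty is to have ($P_1$) and ($P_2$) together. In particular, two users who send $M$ messages each can divide their combined messages in at most $4^M$ ways. Our users will send $o(\log|\Gamma|)$ messages, so exchanging messages between the two users in ($P_2$) cannot hide their elements. Other users must take part, and each of them has its own sum to preserve.

\subsection{Main contributions}

Our first theorem supplies ($P_1$) and ($P_2$). Given a randomizer $\Enc$ on a group $\Gamma$ and $\bfz\in\Gamma^n$, let $L_{\bfz}(h)$ be the probability that the messages $\Enc(z_1),\dots,\Enc(z_n)$ have histogram $h$.

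\begin{thmx}\label{thm:A}
There is an absolute constant $K_0\in\N$ with the following property. Let $K\geq K_0$ and $m\geq K^{10}$ be integers, let $Q>8K^2$ be prime, and let $\Gamma=\Z_Q^d$ satisfy $|\Gamma|\leq K^{m/5}$. Then there are a map $\phi\colon[m^3]\to\Gamma$ and a randomizer $\Enc$ on $\Gamma$, which sends $3m$ messages from $[m^3]$, such that the following hold.
\begin{enumerate}[(a)]
\item For every $z\in\Gamma$, the values of $\phi$ at the messages $\Enc(z)$ add up to $z$ with probability at least $1-2K^{-m/5}$.
\item If $n\geq m^{11}$, and $\bfz,\bfz'\in\Gamma^n$ have the same sum and differ for at most $\ell$ users, then for every $h$,
$$
L_{\bfz}(h)\leq\exp\big(\ell\, e^{-m/K^5}\big)\,L_{\bfz'}(h).
$$
\end{enumerate}
\end{thmx}

When $K$ is a fixed power of $m$, the communication $O(m\log m)$ is within a constant factor of the largest permitted value of $\log|\Gamma|$. Adding sparse noise leads to our second theorem.

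\begin{thmx}\label{thm:B}
Let $n$ exceed an absolute constant, let $1\leq d\leq n$ and $1/n\leq\epsilon\leq n$, and let $\calX\subseteq[-1,1]^d$ have $\ell^1$ diameter at most $S$, where $S\geq1$. There is an $\epsilon$-private shuffle protocol with error at most
$$
\Big(2+O\Big(\frac1{\log n}\Big)\Big)\frac{dS^2}{\epsilon^2}
$$
and the following communication.
\begin{enumerate}[(a)]
\item If $\log(1/\epsilon)\leq\sqrt{d\log n}$, each user sends $O(d\log n)$ bits.
\item Otherwise, each user sends $O(d\log n)$ messages of $O(\log\log n)$ bits.
\end{enumerate}
All implicit constants are absolute.
\end{thmx}

Case (a) covers every $\epsilon\geq e^{-\sqrt{\log n}}$, and every $\epsilon\geq1/n$ once $d\geq\log n$. Together with a standard quantization bound, it determines the optimal communication.

\begin{thmx}\label{thm:C}
Fix $c\in(0,1)$ and let $n$ be sufficiently large in terms of $c$. Let $\calX$ be either $[0,1]$, with $d=1$, or the Euclidean unit ball of $\R^d$. Suppose that
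$$
e^{-\sqrt{d\log n}}\leq\epsilon\leq1\qquad\text{and}\qquad 9d^2/\epsilon^2\leq E\leq n^{1-c}.
$$
Then the least communication of an $\epsilon$-private shuffle protocol with error at most $E$ is $\Theta_c(d\log n)$. The same is true if the privacy requirement is dropped.
\end{thmx}

\subsection{Why short shares? Other contributions}

We obtain the three properties as follows.
\begin{enumerate}
\item[($P_1$)] Encoding. Shares are drawn from a small-bias set whose size is polynomial in $m$. Each user also draws \emph{probes}, which are pairs of shares that are equal somewhat more often than by chance. A user most of whose probes are equal ignores its input. This almost never happens, so it costs almost no accuracy.
\item[($P_2$)] Security. Since the alphabet is small, every view is reasonably likely under some reweighting $t$ of the alphabet (Lemma \ref{lem:tilt}). If $t$ is concentrated, then conditionally on the view, the probes make all users ignore their inputs (Proposition \ref{prop:conc}). If $t$ is spread out, then the users' sums are jointly equidistributed, apart from their total (Proposition \ref{prop:spread}).
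\item[($P_3$)] Sparse noise. Discrete Laplace noise is a sum of $n$ independent pieces, of which about $\log n$ per coordinate are nonzero. Lemma \ref{lem:sparse} shows that this is enough.
\end{enumerate}

Ghazi, Kumar and Manurangsi \cite[Section 5]{GKM} asked whether their accuracy for sums of bits can be achieved with $O(\epsilon^{-1}\log n)$ messages in the worst case. Theorem \ref{thm:B} achieves it with $O(\log n)$ messages, uniformly in $\epsilon$ and for real data. Our messages have $O(\log\log n)$ bits, whereas theirs have one bit.

\subsection{Additional related work}

Several ideas come from earlier protocols. Mixing in a rare input-independent behavior that takes over at extreme views is due to \cite{GGKMPV}, and is also used in \cite{GKM}. Reducing pure privacy to an aggregation scheme with multiplicative security is due to Cheu and Yan \cite{CY}. We divide Laplace noise among the users as in \cite{BBGN20}. Our contribution is the encoder of Theorem \ref{thm:A} and its analysis.

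Pure protocols with one message per user are no more accurate than local protocols \cite{BC}. Under approximate privacy, $1+o(1)$ messages in expectation give nearly central accuracy \cite{GKMPS}. Vector summation under approximate privacy, and its use in optimization, are studied in \cite{CJMP,CSOK,AFNNTZ}.

\subsection{Organization}

Sections \ref{sec:enc}, \ref{sec:sec} and \ref{sec:noise} treat ($P_1$), ($P_2$) and ($P_3$) in turn. Theorem \ref{thm:A} is proved in Section \ref{sec:proofA}, and Theorems \ref{thm:B} and \ref{thm:C} in Sections \ref{sec:proofB} and \ref{sec:proofC}. Section \ref{sec:final} discusses extensions and limitations. Appendix \ref{sec:app} proves an estimate for sampling without replacement.

\subsection{Basic notation}

We write $[q]=\{1,\dots,q\}$ and $\N=\{0,1,\dots\}$, and $\T$ is the complex unit circle. Logarithms are natural unless a base is shown. The notation $A\lesssim B$ means $A\leq CB$ for an absolute constant $C$, and $A=e^{\pm a}B$ means $e^{-a}B\leq A\leq e^aB$. The character group of $\Gamma$ is $\widehat\Gamma$, and $1$ is the trivial character. Every nontrivial character of $\Z_Q^d$ has order $Q$ when $Q$ is prime.

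\section{Encoding}\label{sec:enc}

This section defines the encoder and proves the character sum estimate on which its security rests. Here and in Section \ref{sec:sec}, $K,m,Q,\Gamma$ are as in Theorem \ref{thm:A}, and we take $K_0$ large enough for all numerical inequalities to hold. Set
$$
q=m^3,\quad r=m^{11},\quad N=rm=m^{12},\quad D=m^8,\quad \kappa=\frac qK,\quad \gamma=K^{-m/5},\quad \delta=e^{-2m/K^5}.
$$
Since $m/K^5\geq\sqrt m\geq K^5$, we have
\begin{equation}\label{eq:params}
11r\delta\leq e^{-m/K^5},\qquad e^{-m}\leq\frac\delta2,\qquad \log|\Gamma|\leq\log\frac1\gamma\leq\frac{m\log m}{50}.
\end{equation}

\subsection{Background on small-bias sets}

A small-bias set is one on which every nontrivial character has small average \cite{NN}. Random sets have this property \cite{AR}, and we record the version we need.

\begin{lemma}\label{lem:bias}
There is a map $\phi\colon[q]\to\Gamma$ such that
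\begin{equation}\label{eq:bias}
\Big|\frac1q\sum_{a=1}^q\chi(\phi(a))\Big|\leq K^{-5}\qquad\text{for all }\chi\neq1.
\end{equation}
If $\pi$ is the law of $\phi(b_1)+\dots+\phi(b_m)$ for independent uniform $b_i\in[q]$, then $\big||\Gamma|\pi(g)-1\big|\leq\delta$ for all $g\in\Gamma$.
\end{lemma}

\begin{proof}
Choose the values of $\phi$ independently and uniformly. By Hoeffding's inequality for the real and imaginary parts, \eqref{eq:bias} fails for a given $\chi$ with probability at most $4\exp(-qK^{-10}/4)\leq4e^{-m^2/4}<1/|\Gamma|$. A union bound gives $\phi$. By Fourier inversion, $\big||\Gamma|\pi(g)-1\big|\leq|\Gamma|K^{-5m}\leq\delta$.
\end{proof}

We fix such a $\phi$ and call the elements of $[q]$ letters.

\subsection{The encoder}

\begin{definition}\label{def:enc}
On input $z\in\Gamma$, the randomizer $\Enc$ does the following.
\begin{enumerate}
\item Draw $m$ independent \emph{probes} $(a_i,a_i')\in[q]^2$, where $(a,a')$ has probability proportional to $\kappa^{\one\{a=a'\}}$. Independently, toss a coin that shows heads with probability $\gamma$.
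\item Call the user \emph{free} if the coin shows heads or if $a_i=a_i'$ for more than $m/2$ indices. Otherwise call the user \emph{bound}.
\item Draw the \emph{payload} $(b_1,\dots,b_m)$ uniformly from $[q]^m$. If the user is bound, condition the payload on
\begin{equation}\label{eq:constraint}
\sum_{i=1}^m\big(\phi(a_i)+\phi(a_i')+\phi(b_i)\big)=z.
\end{equation}
\item Send the $3m$ letters $a_i,a_i',b_i$ as separate, unlabeled messages.
\end{enumerate}
\end{definition}

The conditioning is possible because $\pi$ is positive everywhere. A probe has equal entries with probability $\kappa/(\kappa+q-1)\leq1/K$. Hence
\begin{equation}\label{eq:free}
\Pr(\text{the user is free})\leq\gamma+2^mK^{-m/2}\leq2\gamma.
\end{equation}

\subsection{Character sums with spread weights}

We call a probability vector $t$ on $[q]$ \emph{spread} if $q\|t\|_2^2\leq K^2$, and \emph{concentrated} otherwise. For $\omega\in\T^q$ and $\chi\in\widehat\Gamma$, define
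$$
F_\omega(\chi)=\sum_{a=1}^q t(a)\,\omega(a)\,\chi(\phi(a)).
$$
We write $F_1$ when $\omega$ is identically $1$. The next proof combines the Hal\'asz--Montgomery method for counting large values \cite{Montgomery} with Hal\'asz's use of powers of a character \cite{Halasz}.

\begin{lemma}\label{lem:char}
Let $t$ be spread, let $\omega\in\T^q$, and let $\chi_*$ maximize $|F_\omega|$. Then
$$
\sum_{\chi\neq\chi_*}\Big(|F_\omega(\chi)|+\frac1m\Big)^m\leq\delta.
$$
\end{lemma}

\begin{proof}
We first show that for every $\omega$ and every $\beta\geq1/K$,
\begin{equation}\label{eq:list}
\#\{\chi\colon|F_\omega(\chi)|\geq\beta\}\leq2K^2/\beta^2.
\end{equation}
Let $\chi_1,\dots,\chi_\ell$ be these characters, and choose $c_i\in\T$ with $c_iF_\omega(\chi_i)\geq\beta$. By Cauchy--Schwarz and \eqref{eq:bias},
$$
\ell^2\beta^2\leq\|t\|_2^2\sum_{a=1}^q\Big|\sum_{i=1}^\ell c_i\chi_i(\phi(a))\Big|^2\leq K^2\big(\ell+\ell^2K^{-5}\big)\leq K^2\ell+\frac{\ell^2\beta^2}{2},
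$$
which gives \eqref{eq:list}.

Next, put $\xi=1/(512K^4)$. We claim that $|F_\omega(\chi)|<1-\xi$ for all $\chi\neq\chi_*$. Suppose this fails for $\chi$, so that also $|F_\omega(\chi_*)|\geq1-\xi$. A function $v\colon[q]\to\T$ satisfies
\begin{equation}\label{eq:dist}
\min_{c\in\T}\|v-c\|_{L^2(t)}^2=2-2\Big|\sum_at(a)v(a)\Big|.
\end{equation}
Thus $\omega\cdot(\chi\circ\phi)$ and $\omega\cdot(\chi_*\circ\phi)$ are each within $\sqrt{2\xi}$ of a unimodular constant in $L^2(t)$. Let $\psi=\chi\overline{\chi_*}$. By the triangle inequality, $\psi^j\circ\phi$ is within $2j\sqrt{2\xi}$ of a unimodular constant for each $j\in\N$. Using \eqref{eq:dist} again,
$$
|F_1(\psi^j)|\geq1-4j^2\xi\geq\tfrac12\qquad\text{for }0\leq j\leq8K^2.
$$
These $8K^2+1$ characters are distinct, since $\psi$ has order $Q>8K^2$. This contradicts \eqref{eq:list} for $F_1$ and $\beta=1/2$, and proves the claim.

Finally, split the sum according to whether $|F_\omega(\chi)|\geq1/K$. By \eqref{eq:list} and the claim, it is at most
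$$
2K^4\Big(1-\xi+\frac1m\Big)^m+|\Gamma|\Big(\frac2K\Big)^m\leq2eK^4\exp\Big(-\frac m{512K^4}\Big)+e^{-m}\leq\delta. \qedhere
$$
\end{proof}

\section{Security}\label{sec:sec}

We now analyze the view of exactly $r$ users. Their messages form $N=rm$ triples $(a,a',b)$, and $H\in\N^q$ denotes the histogram of all $3N$ letters. Let $U\subseteq[r]$ be the set of bound users.

Let $\PP$ be the reference law in which every user skips the conditioning in step 3 of Definition \ref{def:enc}. Under $\PP$, the triples are independent and identically distributed, and they are independent of the coins. Expectations in this section refer to $\PP$ unless marked otherwise. Fix $h\in\N^q$ with $\|h\|_1=3N$. For $\bfz\in\Gamma^r$, define
$$
\Lambda_{\bfz}(h)=\E\Big[\,|\Gamma|^{|U|}\,\one\{\text{every }u\in U\text{ satisfies \eqref{eq:constraint} with }z=z_u\}\ \Big|\ H=h\Big].
$$
In the density of the true law with respect to $\PP$, a free user contributes the factor $1$. A bound user contributes the indicator of \eqref{eq:constraint} divided by a value of $\pi$. Lemma \ref{lem:bias} therefore gives
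\begin{equation}\label{eq:LR}
L_{\bfz}(h)=e^{\pm2r\delta}\,\Lambda_{\bfz}(h)\,\PP(H=h).
\end{equation}
We will show that, up to a factor close to $1$, the quantity $\Lambda_{\bfz}(h)$ depends on $\bfz$ only through its sum.

\subsection{Background on exponential tilting}

For a probability vector $t$ on $[q]$, let $\PP_t$ be defined like $\PP$, but with triples of law
$$
\nu_t(a,a',b)=\frac{\kappa^{\one\{a=a'\}}\,t(a)\,t(a')\,t(b)}{1+(\kappa-1)\|t\|_2^2}.
$$
Uniform $t$ gives $\PP$. Under $\PP_t$, the payload letters are independent with law $t$, and they are independent of the probes. The density of $\PP_t$ with respect to $\PP$ is a function of $H$. Hence the two laws agree conditionally on $H=h$, provided that $\PP_t(H=h)>0$. As usual in conditional limit theorems \cite{Csiszar}, we choose $t$ so that $h$ is the mean. The following crude bound holds for every $h$, including those with rare or missing letters.

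\begin{lemma}\label{lem:tilt}
There is a probability vector $t$ with $\PP_t(H=h)\geq e^{-D}$. Consequently, every event $B$ satisfies
\begin{equation}\label{eq:transfer}
\PP(B\mid H=h)\leq e^D\,\PP_t(B).
\end{equation}
\end{lemma}

\begin{proof}
Let $A$ be the support of $h$. For $\lambda\in\R^A$, consider
$$
\Psi(\lambda)=\log\sum_{(a,a',b)\in A^3}\kappa^{\one\{a=a'\}}e^{\lambda_a+\lambda_{a'}+\lambda_b}-\frac1N\sum_{a\in A}\lambda_ah_a .
$$
Adding a constant to all coordinates of $\lambda$ does not change $\Psi$. If $\max_a\lambda_a=0$, then $\Psi(\lambda)\geq\|\lambda\|_\infty/N$. So $\Psi$ has a minimizer $\lambda$. Take $t(a)$ proportional to $e^{\lambda_a}$ on $A$ and zero elsewhere. The equation $\nabla\Psi(\lambda)=0$ says that $H$ has mean $h$ under $\PP_t$.

Each of the three marginals of $\nu_t$ is at most $\kappa t$. Thus $1\leq h_a\leq3N\kappa t(a)$ for $a\in A$, and every triple in $A^3$ has probability at least $(3N\kappa)^{-3}\kappa^{-1}\geq N^{-5}$.

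The variances of the coordinates of $H$ under $\PP_t$ add up to at most $9N$. So the mean of $\|H-h\|_1$ is at most $3\sqrt{qN}$, and $\|H-h\|_1\leq6\sqrt{qN}$ with probability at least $1/2$. On this event, the histogram can be made equal to $h$ by replacing at most $\ell=\lfloor3\sqrt{qN}\rfloor$ triples with other triples in $A^3$.

Fix a set of $\ell$ positions. If such a repair is possible within these positions, then resampling them performs one with probability at least $N^{-5\ell}$. Hence a repair within these positions is possible with probability at most $N^{5\ell}\,\PP_t(H=h)$. A union bound over at most $N^\ell$ sets gives $1/2\leq N^{6\ell}\,\PP_t(H=h)$. Since $\ell\leq3m^{7.5}$, we have $2N^{6\ell}\leq e^D$. Finally, $\PP(B\mid H=h)=\PP_t(B\mid H=h)$ gives \eqref{eq:transfer}.
\end{proof}

In the next two subsections, $t$ is the vector that this lemma provides for $h$.

\subsection{Concentrated views}

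\begin{proposition}\label{prop:conc}
If $t$ is concentrated, then $|\Lambda_{\bfz}(h)-1|\leq2r\delta$ for every $\bfz\in\Gamma^r$.
\end{proposition}

\begin{proof}
Under $\PP_t$, a probe has unequal entries with probability at most $1/(\kappa\|t\|_2^2)<1/K$. We claim that for any $s\geq1$ specified probes,
\begin{equation}\label{eq:unequal}
\PP(\text{all }s\text{ have unequal entries}\mid H=h)\leq(3/K)^s.
\end{equation}
For $s\geq D$, this follows from \eqref{eq:transfer}. For $s<D$, let $V$ be the number of unequal probes. The triples are exchangeable given $H=h$, so the left side of \eqref{eq:unequal} is at most $\E[(V/N)^s\mid H=h]$. By \eqref{eq:transfer} and Hoeffding's inequality,
$$
\PP(V>2N/K\mid H=h)\leq e^{D-2N/K^2}\leq K^{-D}\leq K^{-s}.
$$
The expectation is therefore at most $(2/K)^s+K^{-s}$, which proves the claim.

A bound user has at least $m/2$ unequal probes. By \eqref{eq:unequal} and a union bound over their positions, every $I\subseteq[r]$ satisfies
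$$
\PP(I\subseteq U\mid H=h)\leq p^{|I|},\qquad\text{where } p=2^m(3/K)^{m/2}.
$$
Since $|\Gamma|\leq K^{m/5}$, we have $|\Gamma|p\leq e^{-m}\leq\delta$. It follows that $\Lambda_{\bfz}(h)\geq\PP(U=\emptyset\mid H=h)\geq1-r\delta$, and that
$$
\Lambda_{\bfz}(h)\leq\sum_{I\subseteq[r]}|\Gamma|^{|I|}\,\PP(I\subseteq U\mid H=h)\leq(1+\delta)^r\leq1+2r\delta. \qedhere
$$
\end{proof}

\subsection{Spread views}

Let $\calF$ be the $\sigma$-algebra generated by $H$, the probes and the coins. It determines $U$ and the empirical distribution $f$ of the $N$ payload letters. Given $\calF$, these letters are arranged in a uniformly random order. Let $y_u\in\Gamma$ be the sum of $\phi$ over the payload of user $u$. The total $y_1+\dots+y_r$ is determined by $\calF$.

For $\bfchi=(\chi_1,\dots,\chi_r)\in\widehat\Gamma^r$, set
$$
P(\bfchi)=\Big|\,\E\Big[\prod_{u=1}^r\chi_u(y_u)\ \Big|\ \calF\Big]\Big|.
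$$
Call two tuples equivalent if one is obtained from the other by multiplying all entries by the same character. Then $P$ is constant on equivalence classes. Let $\calE$ be the sum of $P$ over all classes other than the class of constant tuples. The classes are the characters of the subgroup of $\Gamma^r$ with total zero. Fourier inversion on that subgroup gives
\begin{equation}\label{eq:inversion}
\Big|\,|\Gamma|^{r-1}\,\PP(\bfy=\bfy^*\mid\calF)-1\Big|\leq\calE
\end{equation}
for every $\bfy^*\in\Gamma^r$ that has the total prescribed by $\calF$.

\begin{lemma}\label{lem:equi}
If $t$ is spread, then on the event $H=h$ we have $\calE\leq2r\delta+\calE'$, where $\calE'\geq0$ and $\E[\calE'\mid H=h]\leq2e^{-D}$.
\end{lemma}

\begin{proof}
Let $s(\bfchi)$ be $r$ minus the largest multiplicity of an entry of $\bfchi$. It depends only on the class of $\bfchi$, and it vanishes only for constant tuples. Write $\calE=\calE_1+\calE_2$, where $\calE_1$ collects the classes with $1\leq s(\bfchi)\leq2D$.

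\medskip
\underline{Tuples with $s(\bfchi)\leq2D$}. Choose a representative with exactly $s=s(\bfchi)$ nontrivial entries. Given $\calF$, the $sm$ payload letters of the corresponding users are sampled without replacement from the $N$ payload letters. We have $5\sqrt{sm/N}\leq5\sqrt{2D/r}\leq1/(2m)$, so Lemma \ref{lem:wor} gives
$$
P(\bfchi)\leq\prod_{u\colon\chi_u\neq1}\Big(|F_1(\chi_u)|+\|f-t\|_1+\frac1{2m}\Big)^m.
$$
The trivial character maximizes $|F_1|$. Outside the event $B=\{\|f-t\|_1>1/(2m)\}$, Lemma \ref{lem:char} therefore yields
$$
\calE_1\leq(1+\delta)^r-1\leq2r\delta.
$$

On $B$, we bound $\calE_1$ by its number of terms, which is at most $(r|\Gamma|+1)^{2D}\leq\exp(2Dm\log m)$. The event $B$ implies that $f(A)-t(A)>1/(4m)$ for some $A\subseteq[q]$. By Hoeffding's inequality, $\PP_t(B)\leq2^q\exp(-N/(8m^2))$. Using \eqref{eq:transfer},
$$
\E[\calE_1\one_B\mid H=h]\leq\exp\Big(2m^9\log m+m^8+m^3-\frac{m^{10}}8\Big)\leq e^{-D}.
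$$

\underline{Tuples with $s(\bfchi)>2D$}. Let $G=Nf$ be the histogram of the payload letters. These letters are independent under $\PP_t$, so for $\omega\in\T^q$,
$$
\E_t\Big[\prod_{a=1}^q\omega(a)^{G_a}\prod_{u=1}^r\chi_u(y_u)\Big]=\prod_{u=1}^rF_\omega(\chi_u)^m.
$$
Taking a Fourier coefficient with respect to normalized Haar measure on $\T^q$, we get for every $g\in\N^q$,
$$
\Big|\E_t\Big[\one\{G=g\}\prod_{u=1}^r\chi_u(y_u)\Big]\Big|\leq\int_{\T^q}\prod_{u=1}^r|F_\omega(\chi_u)|^m\,d\omega=:I(\bfchi).
$$
The left side is $\PP_t(G=g)$ times the value of $P(\bfchi)$ on $\{G=g\}$. Once the probes are fixed, the event $H=h$ specifies $G$. Averaging over the probes gives $\E_t[P(\bfchi)\one\{H=h\}]\leq I(\bfchi)$, and hence
$$
\E[P(\bfchi)\mid H=h]\leq e^DI(\bfchi).
$$

Fix $\omega$ and a maximizer $\chi_*$ of $|F_\omega|$. A tuple with $s(\bfchi)>2D$ has more than $2D$ entries different from $\chi_*$. By Lemma \ref{lem:char} and $|F_\omega(\chi_*)|\leq1$,
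$$
\sum_{\bfchi\colon s(\bfchi)>2D}\ \prod_{u=1}^r|F_\omega(\chi_u)|^m\leq\sum_{s>2D}\binom rs\delta^s\leq\sum_{s>2D}e^{-s}\leq e^{-2D}.
$$
Integrating in $\omega$ gives $\E[\calE_2\mid H=h]\leq e^{-D}$. The lemma holds with $\calE'=\calE_1\one_B+\calE_2$.
\end{proof}

\begin{proposition}\label{prop:spread}
If $t$ is spread, then for every $\bfz\in\Gamma^r$ there is a number $W>0$, depending only on $h$ and $\sum_uz_u$, such that $|\Lambda_{\bfz}(h)-W|\leq3r\delta W$.
\end{proposition}

\begin{proof}
Define
$$
X=\one\{U\neq[r]\}+|\Gamma|\,\one\{U=[r]\}\,\one\Big\{\sum_ah_a\phi(a)=\sum_uz_u\Big\},\qquad W=\E[X\mid H=h].
$$
The coins are independent of $H$, so $W\geq\gamma$.

Given $\calF$, the constraints \eqref{eq:constraint} prescribe $y_u$ for each $u\in U$. We count the vectors $\bfy^*$ that meet these constraints and have the prescribed total. If $U\neq[r]$, there are $|\Gamma|^{r-1-|U|}$ of them. If $U=[r]$, there is one when $\sum_ah_a\phi(a)=\sum_uz_u$, and none otherwise. In all cases, summing \eqref{eq:inversion} shows that on $\{H=h\}$,
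$$
\Big|\,|\Gamma|^{|U|}\,\PP(\text{all constraints hold}\mid\calF)-X\Big|\leq X\calE.
$$
Since $X\leq|\Gamma|$, Lemma \ref{lem:equi} gives $|\Lambda_{\bfz}(h)-W|\leq2r\delta W+2|\Gamma|e^{-D}$. By \eqref{eq:params}, the last term is at most $\delta\gamma\leq\delta W$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:A}}\label{sec:proofA}

\begin{proof}
Part (a) follows from \eqref{eq:free}. For part (b), first let $\bfz,\bfz'\in\Gamma^r$ have the same sum. Histograms with $\|h\|_1\neq3N$ have probability zero. For every other $h$, the vector $t$ depends only on $h$. Thus \eqref{eq:LR}, Propositions \ref{prop:conc} and \ref{prop:spread}, and \eqref{eq:params} give
\begin{equation}\label{eq:rusers}
L_{\bfz}(h)\leq e^{4r\delta}\,\frac{1+3r\delta}{1-3r\delta}\,L_{\bfz'}(h)\leq e^{11r\delta}L_{\bfz'}(h)\leq\exp\big(e^{-m/K^5}\big)L_{\bfz'}(h).
\end{equation}

Now let $n\geq r$, and suppose that $\bfz,\bfz'\in\Gamma^n$ have the same sum and differ for two users. Apply \eqref{eq:rusers} to any $r$ users that include these two. The remaining users add an independent histogram whose law is the same for both inputs, and convolution preserves the inequality. In general, one can pass from $\bfz$ to $\bfz'$ in at most $\ell$ steps, each of which changes two entries and preserves the sum.
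\end{proof}

\section{Privacy and accuracy}\label{sec:noise}

We turn the encoder into a private protocol by adding noise before encoding. For small $d$, the loss $e^{-m/K^5}$ in Theorem \ref{thm:A} will be much larger than $1/n$, so we cannot pay it once for every user. The next lemma charges it only to the users whose noise is nonzero.

\subsection{From security to privacy with sparse noise}

\begin{lemma}\label{lem:sparse}
Let $G$ be a finite abelian group and let $0<\zeta\leq1$. Suppose a randomizer on $G$ satisfies $L_{\bfz}(h)\leq e^{\ell\zeta}L_{\bfz'}(h)$ for all $h$, whenever $\bfz,\bfz'\in G^n$ have the same sum and differ for at most $\ell$ users. Let $w_1,\dots,w_n\in G$ be independent with $\Pr(w_u\neq0)\leq p$, and suppose their sum has law $\mu$ with $\min_g\mu(g)\geq\theta>0$. User $u$ holds $v_u\in G$ and applies the randomizer to $v_u+w_u$.

If $\mu(g)\leq e^{\epsilon'}\mu(g+v_1-v_1')$ for all $g$, then every view is at most
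$$
\exp\Big(\epsilon'+2\zeta\Big(1+2np+\log\frac1\theta\Big)\Big)
$$
times as likely under $(v_1,v_2,\dots,v_n)$ as under $(v_1',v_2,\dots,v_n)$.
\end{lemma}

\begin{proof}
Let $w=\sum_uw_u$, let $Y=\#\{u\colon w_u\neq0\}$, and put $T=2np+\log(1/\theta)$. Since $\E e^Y\leq e^{2np}$, we have $\E[e^Y\mid w=g]\leq e^T$ for every $g$. The function $x^\zeta$ is concave and $x^{-\zeta}$ is convex, so Jensen's inequality gives
$$
\E[e^{\zeta Y}\mid w=g]\leq e^{\zeta T}\qquad\text{and}\qquad\E[e^{-\zeta Y}\mid w=g]\geq e^{-\zeta T}.
$$
For $s\in G$, let $\bfz^s=(s-\sum_{u\geq2}v_u,\,v_2,\dots,v_n)$. If the noisy inputs $v_u+w_u$ have sum $s$, they differ from $\bfz^s$ for at most $Y+1$ users. Conditioning on their sum, the probability of a view $h$ is therefore
$$
e^{\pm\zeta(T+1)}\sum_{s\in G}\mu\Big(s-\sum_uv_u\Big)L_{\bfz^s}(h).
$$
The vectors $\bfz^s$ do not depend on $v_1$. Comparing this expression term by term with the one for $v_1'$ proves the lemma.
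\end{proof}

\subsection{Proof of Theorem \ref{thm:B}}\label{sec:proofB}

\begin{proof}
We may assume $S\leq2d$. Set
$$
\eta=\frac1{\log n},\qquad\Delta=n^3,\qquad\lambda=\frac{(1-\eta)\epsilon}{\Delta S+d},\qquad\alpha=e^{-\lambda},
$$
so that $n^{-6}\leq\lambda\leq1$. Choose a prime $Q\in[n^8,2n^8]$ and let $G=\Z_Q^d$.

\medskip
\underline{Rounding and noise}. User $u$ computes $v_u=\lfloor\Delta x_u\rfloor$ coordinatewise. Any two such vectors are at $\ell^1$ distance at most $\Delta S+d$. The user draws $A_u,B_u\in\N^d$ with independent negative binomial coordinates, each with generating function $s\mapsto\big((1-\alpha)/(1-\alpha s)\big)^{1/n}$. With probability $n^{-10}$, it takes $w_u$ uniform in $G$. Otherwise it takes $w_u=A_u-B_u$ modulo $Q$.

Each coordinate of $Z=\sum_u(A_u-B_u)$ is a difference of two independent geometric variables. Hence $\Pr(Z=j)$ is proportional to $e^{-\lambda\|j\|_1}$, and each coordinate has mean zero and variance $2\alpha/(1-\alpha)^2\leq2/\lambda^2$. The law $\mu$ of $\sum_uw_u$ is a mixture of the uniform law and the law of $Z$ modulo $Q$. So the hypotheses on the noise in Lemma \ref{lem:sparse} hold with
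$$
\epsilon'=(1-\eta)\epsilon,\qquad\theta=n^{-10}Q^{-d},\qquad p=n^{-10}+\frac{2d}n\log\frac1{1-\alpha}.
$$
For the value of $p$, we used that each negative binomial coordinate vanishes with probability $(1-\alpha)^{1/n}$. Since $1-\alpha\geq\lambda/2$,
\begin{equation}\label{eq:T}
1+2np+\log(1/\theta)\lesssim d\log n.
\end{equation}

\underline{Encoding}. Put
$$
d_0=\min\big(d,\lceil n^{1/20}\rceil\big),\qquad J=\lceil d/d_0\rceil,\qquad R=d_0\log n.
$$
Then $J\leq d\leq R^{20}$ and $JR\leq2d\log n$. The user splits $v_u+w_u\in G$ into $J$ blocks in $\Gamma=\Z_Q^{d_0}$, padding the last block with zeros. It applies $\Enc$ independently to each block, and labels each message with the index of its block. In the two cases of the theorem, we choose the parameters of $\Enc$ as follows:
\begin{enumerate}[(a)]
\item $K=\lfloor R^{1/20}\rfloor$ and $m=\lceil55R/\log K\rceil$;
\item $K=K_0$ and $m=\lceil55K_0^5R\rceil$.
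\end{enumerate}
In both cases $K^{m/5}\geq n^{11d_0}\geq|\Gamma|$. For large $n$, we also have $K\geq K_0$, $m\geq K^{10}$, $Q>8K^2$ and $m^{11}\leq n$, because $\log n\leq R\leq2n^{1/20}\log n$. Thus Theorem \ref{thm:A} applies.

\medskip
\underline{Communication}. There are $3mJ$ messages from an alphabet of size $Jm^3$, so each has $O(\log R)$ bits. In case (a), $m\lesssim R/\log R$, and the total is $O(JR)=O(d\log n)$ bits. In case (b), $\sqrt{d\log n}<\log(1/\epsilon)\leq\log n$ forces $d<\log n$. So there are $O(d\log n)$ messages of $O(\log\log n)$ bits.

\medskip
\underline{Privacy}. Given the noisy inputs, the views of the blocks are independent. The randomizer on $G$ therefore satisfies the hypothesis of Lemma \ref{lem:sparse} with $\zeta=Je^{-m/K^5}$, which the bounds below show to be at most $1$. By \eqref{eq:T} and the symmetry between users, the protocol is private with parameter
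$$
(1-\eta)\epsilon+O\big(R^{41}e^{-m/K^5}\big).
$$
In case (a), $m/K^5\geq R^{2/3}$. Also $\log(1/\epsilon)\leq\sqrt R$: this is the hypothesis if $d_0=d$, and otherwise it follows from $R\geq\log^2n$ and $\epsilon\geq1/n$. In case (b), $e^{-m/K^5}\leq n^{-55}$ and $R\leq\log^2n$. In both cases the second term is at most $\eta\epsilon$ for large $n$, so the protocol is $\epsilon$-private.

\medskip
\underline{Accuracy}. For each block, the analyzer adds up $\phi$ over the messages with that label. It discards the padding, lifts the result to $(-Q/2,Q/2)^d$, divides by $\Delta$, and projects onto $[-n,n]^d$.

By Theorem \ref{thm:A}(a), some block of some user has the wrong sum with probability at most $2nJn^{-11}\leq2n^{-9}$. Some user takes uniform noise with probability at most $n^{-9}$. Also $\Pr(\|Z\|_\infty\geq n^7)\leq2de^{-n}\leq n^{-9}$. Outside these events, the estimate before projection is $(\sum_uv_u+Z)/\Delta$. Rounding shifts each of its coordinates by a deterministic amount of at most $n/\Delta$. The true sum lies in $[-n,n]^d$, so projection does not increase the error, and the squared error never exceeds $4n^2d$. The error of the protocol is therefore at most
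$$
\frac{2d}{\lambda^2\Delta^2}+\frac{dn^2}{\Delta^2}+\frac{16d}{n^7}
\leq\frac{2d(S+n^{-2})^2}{(1-\eta)^2\epsilon^2}+\frac{2d}{n^4}
\leq\big(2+O(\eta)\big)\frac{dS^2}{\epsilon^2},
$$
where the last step uses $S\geq1$ and $\epsilon\leq n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:C}}\label{sec:proofC}

\begin{proof}
The hypotheses imply $d\leq n$ and $\epsilon\geq1/n$. The upper bound is Theorem \ref{thm:B}(a) with $S=2\sqrt d$.

For the lower bound, we use the standard reduction to posterior variance, as in \cite{BBGN19}. Consider any protocol for the unit ball with communication $b$. Its randomizer has at most $M_0=2^{b+1}$ possible outputs. Let the inputs be independent and uniform in the ball, and let $O_u$ be the output of user $u$. Even an analyzer that sees each $O_u$ separately has average error at least
$$
\E\,\Big\|\sum_{u=1}^n\big(x_u-\E[x_u\mid O_u]\big)\Big\|_2^2=n\,\E\big\|x_1-\E[x_1\mid O_1]\big\|_2^2 .
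$$
The conditional mean takes at most $M_0$ values. Comparing volumes, $x_1$ is within distance $\rho$ of one of them with probability at most $M_0\rho^d$. So the error is at least
$$
n\int_0^{M_0^{-1/d}}2\rho\,(1-M_0\rho^d)\,d\rho=\frac{nd}{d+2}\,M_0^{-2/d}\geq\frac n{12}\,2^{-2b/d}.
$$
For $[0,1]$, rescaling loses a factor of $4$. In either case, error at most $n^{1-c}$ requires $b\geq\frac d2\log_2(n^c/48)$. This argument does not use privacy.
\end{proof}

\section{Final Remarks}\label{sec:final}

\subsection{Other mechanisms based on secure aggregation}

When $\log n\leq d\leq n$, sparsity of the noise is unnecessary. With the parameters of case (a) above, $R\geq\log^2n$, so $n\zeta\leq nR^{20}e^{-R^{2/3}}\leq n^{-10}$ for large $n$. Theorem \ref{thm:A} then gives $L_{\bfz}(h)=e^{\pm n^{-10}}L_{(s,0,\dots,0)}(h)$ for every $\bfz\in G^n$ with sum $s$.

Suppose that the users independently apply any random map into $G=\Z_Q^d$, and that the sum of their outputs is $\epsilon$-differentially private. Averaging the last identity shows that encoding these outputs gives an $(\epsilon+2n^{-10})$-private shuffle protocol. It recovers the sum with probability at least $1-2n^{-9}$ and uses $O(\log|G|)$ bits per user. In this range, a shuffler can replace a secure aggregator at a constant factor in communication, and privacy remains pure.

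\subsection{Computation and constants}

For bounded $d$, the group $\Gamma$ has polynomial size. A random $\phi$ can then be checked against \eqref{eq:bias} in polynomial time, and the payload can be sampled by dynamic programming over partial sums. For growing $d$ these procedures are not polynomial, and we claim only the communication bound. The analyzer just adds entries of a table. We have not optimized the exponents or constants, and the value of $n$ at which our estimates begin to hold is far beyond practical sizes.

\subsection{Beyond the range of Theorem \ref{thm:C}?}

Three regimes are not settled here. First, when $d<\log n$ and $\epsilon<e^{-\sqrt{d\log n}}$, our upper bound has an extra factor $\log\log n$, and we do not know whether it is necessary. Second, the lower bound degenerates as the permitted error approaches $n$. This happens when $d/\epsilon$ is near $\sqrt n$, or when a population mean is wanted only up to its sampling error. Third, the quantization argument does not apply to binary data, for which we make no claim of optimality.

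\appendix

\section{Sampling without replacement}\label{sec:app}

Lemma \ref{lem:equi} compares sampling with and without replacement. It needs the error to enter each factor separately, so that the bound decays exponentially in the number of factors. Related estimates for rectangular permanents appear in \cite{Roos}. We give a direct proof of the form we use.

\begin{lemma}\label{lem:wor}
Let $s\leq N/4$, and let $g_1,\dots,g_s\colon[N]\to\mathbb{C}$ satisfy $|g_i|\leq1$. Put $\mu_i=\big|N^{-1}\sum_jg_i(j)\big|$. If $(j_1,\dots,j_s)$ is a uniformly random tuple of distinct elements of $[N]$, then
$$
\Big|\E\prod_{i=1}^sg_i(j_i)\Big|\leq\prod_{i=1}^s\Big(\mu_i+5\sqrt{s/N}\Big).
$$
\end{lemma}

\begin{proof}
The determinant of the matrix $(\one\{j_i=j_k\})_{i,k}$ is $1$ if $j_1,\dots,j_s$ are distinct and $0$ otherwise. Expanding it over permutations $\sigma$ of $[s]$ gives
$$
\sum_{j_1,\dots,j_s\text{ distinct}}\ \prod_{i=1}^sg_i(j_i)=\sum_{\sigma}\operatorname{sgn}(\sigma)\prod_{\text{cycles }C\text{ of }\sigma}\ \sum_{j=1}^N\prod_{i\in C}g_i(j).
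$$
A fixed point $i$ contributes a factor of modulus $N\mu_i$, and any other cycle contributes at most $N$. Group the permutations by the set $I$ of points that they move. The modulus of the sum is then at most
\begin{equation}\label{eq:cycles}
N^s\sum_{I\subseteq[s]}w_{|I|}\prod_{i\notin I}\mu_i,
\end{equation}
where $w_0=1$ and $w_\ell$ is the sum of $N^{\#\text{cycles}(\sigma)-\ell}$ over the permutations $\sigma$ of $[\ell]$ without fixed points.

By the exponential formula, for $0<x\leq N/2$,
$$
\sum_{\ell\geq0}w_\ell\frac{x^\ell}{\ell!}=\exp\Big(\sum_{k\geq2}\frac{N^{1-k}x^k}k\Big)\leq e^{x^2/N}.
$$
For $1\leq\ell\leq s$, we take $x=\sqrt{\ell N}$ and obtain $w_\ell\leq\ell!\,e^\ell(\ell N)^{-\ell/2}\leq(ev)^\ell$, where $v=\sqrt{s/N}\leq1/2$. So \eqref{eq:cycles} is at most $N^s\prod_i(\mu_i+ev)$. There are at least $N^s(1-v^2)^s$ tuples of distinct elements, and
$$
\frac{\mu_i+ev}{1-v^2}\leq\mu_i+\frac43\,(v^2+ev)\leq\mu_i+5v. \qedhere
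$$
\end{proof}

\end{document}
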